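# Precise expressions for fast random projections: Hadamard sketches match Gaussian sketches on every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple formulas accurately describe the performance of dense random sketches. Fast sketches based on the Hadamard transform appear to obey the same formulas, but their rows are dependent, and the standard guarantees for them lose logarithmic or constant factors. We prove that three rounds of the randomized Hadamard transform, followed by uniform subsampling, obey the Gaussian formulas for every input matrix, up to an additive polylogarithmic change in the sketch size. No stable rank, conditioning or incoherence assumption is needed. We also locate every singular value of the resulting low-rank approximation, and of its residual, to within polylogarithmically many positions. Consequences include the Gaussian error bound for the randomized SVD with additive oversampling, a sharp rate for block Kaczmarz, and a near-optimal rate of convergence to the MANOVA law for random subsets of real equiangular tight frames.

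## 1 Introduction

Sketching replaces a large $m\times n$ matrix $A$ by $SA$, where $S$ is a random $k\times m$ matrix. In low-rank approximation and in many iterative solvers, the outcome depends on the sketch only through the projections
$$P=(SA)^\dagger SA,\qquad P_\perp=I-P.$$
Dereziński, Liang, Liao and Mahoney [DLLM20] showed that $\mathbb E[P_\perp]$ is close to $I-\bar P_k$, where
$$\bar P_k=\gamma_kA^\top A(\gamma_kA^\top A+I)^{-1},\qquad\text{with $\gamma_k>0$ chosen so that }\operatorname{tr}\bar P_k=k.\tag{1}$$
We allow real $k$ in (1). We set $\bar P_k=0$ for $k\le0$, and $\gamma_k=\infty$, $\bar P_k=A^\dagger A$ for $k\ge\operatorname{rank}A$.

Their theorem requires $k$ to be below the stable rank of $A$, and they conjectured that this can be relaxed. They also left open error metrics other than the Frobenius norm. A more basic restriction is that $S$ must have independent rows satisfying the Hanson–Wright inequality. The standard such sketches are dense and take $O(kmn)$ operations to apply. The following one takes $O(mn\log m)$ when $H$ is the Walsh–Hadamard matrix.

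**Definition 1.** Let $H$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$, and let $D_1,D_2,D_3$ be diagonal matrices of independent random signs. The *Hadamard sketch* $S$ consists of the rows of $O=HD_3HD_2HD_1$ indexed by an independent, uniformly random $k$-subset $\mathcal I$.

Some repetition is necessary. Suppose that $A$ consists of the first $n\ll m$ columns of the identity, with $n$ a power of two. One Walsh–Hadamard round then produces only $n$ distinct rows, and a sample of $k=n$ of them has rank about $(1-1/e)n$ (see [T11]).

### 1.1 Main results

Throughout, $C$ denotes absolute constants and $\varepsilon,\delta\in(0,\frac12)$. Our first result establishes (1) for the Hadamard sketch.

**Theorem 1.** *Let $A$ be any matrix with $m$ rows, let $\Delta=\lceil C\varepsilon^{-2}\log^{129}(m/\delta)\rceil$, and suppose that $k+\Delta\le m/2$. With probability at least $1-\delta$ over the signs, the expectation over $\mathcal I$ satisfies*
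$$(1-\varepsilon)\bar P_{k-\Delta}-\delta I\ \preceq\ \mathbb E[P]\ \preceq\ (1+\varepsilon)\bar P_{k+\Delta}+\delta I,$$
$$(1-\varepsilon)(I-\bar P_{k+\Delta})-\delta I\ \preceq\ \mathbb E[P_\perp]\ \preceq\ (1+\varepsilon)(I-\bar P_{k-\Delta})+\delta I.$$

The condition on $m$ can always be met by padding $A$ with zero rows.

Our second result shows that the equation in (1), solved over the complex numbers, also describes individual eigenvalues. Let $M$ be a real symmetric $m\times m$ matrix with eigenvalues $\lambda_i$ and rank greater than $k$. Lemma 2 below shows that exactly one $\gamma$ with $\operatorname{Im}\gamma\ge0$ satisfies
$$\sum_i\frac{\gamma\lambda_i}{1+\gamma\lambda_i}=k,\qquad\sum_i\Big|\frac{\gamma\lambda_i}{1+\gamma\lambda_i}\Big|^2\le k.\tag{2}$$
Define
$$\nu_k(M)=\frac1\pi\Big(k\arg\gamma-\sum_i\arg(1+\gamma\lambda_i)\Big).\tag{3}$$
The arguments are principal values, taken as limits from $\operatorname{Im}\gamma>0$ when $\gamma$ is real. Write $n_-$ and $n_{\le0}$ for the numbers of negative and of nonpositive eigenvalues.

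**Theorem 2.** *For every such $M$, with probability at least $1-\delta$, the Hadamard sketch satisfies*
$$|n_-(SMS^\top)-\nu_k(M)|\le C\log^{128}(m/\delta).$$

The same proof applies to the Gaussian sketch, so the two sketches agree to this accuracy. Three features of these results are worth noting.

1. The bounds do not depend on the singular values or singular vectors of the data, and $k$ need not be proportional to $m$.
2. The error in Theorem 2 is far below the $\sqrt k$ scale of standard concentration bounds. Eigenvalue counts of Gaussian matrices already deviate by logarithmic amounts [BLZ23].
3. In Theorem 1, the rotation can be applied once and then reused.

The exponents of the logarithms are not optimized, and they are too large to give useful numerical bounds at practical sizes.

### 1.2 Low-rank approximation

Let $\sigma_i$ be the singular values of $A$. Equation (1) gives $\operatorname{tr}A^\top A(I-\bar P_k)=k/\gamma_k$. For $k<\operatorname{rank}A$ it also gives $k\le r+\gamma_k\sum_{i>r}\sigma_i^2$. Taking traces in Theorem 1 yields the following.

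**Corollary 1.** *On the event of Theorem 1, if $k>\Delta$, then*
$$(1-\varepsilon)\frac{k+\Delta}{\gamma_{k+\Delta}}-\delta\|A\|_F^2\ \le\ \mathbb E\|A-AP\|_F^2\ \le\ (1+\varepsilon)\frac{k-\Delta}{\gamma_{k-\Delta}}+\delta\|A\|_F^2 .$$
*In particular, if $k=r+p+\Delta$ with $p\ge1$, then*
$$\mathbb E\|A-AP\|_F^2\le(1+\varepsilon)\Big(1+\frac rp\Big)\sum_{i>r}\sigma_i^2+\delta\|A\|_F^2 .$$

For a Gaussian sketch of size $r+p$, the classical factor is $1+r/(p-1)$ [HMT11]. The classical Hadamard bounds need $k\gtrsim r\log r$ [HMT11, BG13]. Even a subspace embedding theorem with $k=Cr$ would not reach the additive oversampling above. Taking $A=K^{1/2}$ gives the same statement for the trace norm error of the Nyström approximation of a kernel matrix $K$.

Theorem 2 goes beyond the Frobenius norm and allows power iterations.

**Corollary 2.** *Let $\operatorname{rank}A>k$, and let $P$ project onto the row span of $SA(A^\top A)^q$, where $q\ge0$. Fix $t>0$ distinct from all $\sigma_i^2$. Let $M_\pm$ have nonzero eigenvalues $\sigma_i^{4q+2}(t-\sigma_i^2)^{\pm1}$. With probability at least $1-\delta$, up to additive errors of $C\log^{128}(m/\delta)$,*
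$$\#\{j:\sigma_j^2(AP)>t\}=\nu_k(M_+),\qquad\#\{j:\sigma_j^2(AP_\perp)\ge t\}=\#\{i:\sigma_i^2>t\}-\nu_k(M_-).$$

### 1.3 Randomized iterative optimization

Suppose that $Ax=b$ has a unique solution $x^*$. Rotate the system once by $O$, and at each iteration project onto the solutions of $k$ uniformly chosen equations. The worst-case expected contraction of $\|x-x^*\|^2$ in one step is $1-\kappa$, where $\kappa=\lambda_{\min}(\mathbb E[P])$ [GR15].

**Corollary 3.** *Let $\bar\kappa_k=\lambda_{\min}(\bar P_k)=\sigma_{\min}^2/(\sigma_{\min}^2+1/\gamma_k)$. On the event of Theorem 1,*
$$(1-\varepsilon)\bar\kappa_{k-\Delta}-\delta\le\kappa\le(1+\varepsilon)\bar\kappa_{k+\Delta}+\delta .$$

The earlier analysis of uniform blocks after Hadamard preprocessing [DLNR24] gives a lower bound with effective block size $\Omega(k/\log k)$. With three rounds the effective size is $k\pm\Delta$, and the bound is two-sided.

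### 1.4 Deterministic frames

Our analysis uses the signs only to verify a deterministic condition, which some explicit matrices satisfy as well. A real *equiangular tight frame* is a family of $m$ unit vectors whose Gram matrix is a multiple of a projection and has off-diagonal entries of equal nonzero magnitude.

**Corollary 4.** *Choose $k<m$ vectors uniformly without replacement from a real equiangular tight frame. With probability at least $1-\delta$, the eigenvalue distribution of their Gram matrix is within Kolmogorov distance $C\log^{128}(m/\delta)/k$ of the corresponding MANOVA law.*

Haikin, Zamir and Gavish [HZG17] observed numerically that such subsets converge as fast as the Gaussian MANOVA ensemble. Weak convergence was proved under various hypotheses in [MMP21, K23].

### 1.5 Related work

The expected projection was studied further in [DR22], for sub-gaussian and sparse sketches with independent rows. The randomized Hadamard transform was introduced in [AC09], and repeated rounds appear in [AL09, AIL+15].

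Precise results for such transforms have relied on asymptotic freeness, in limits where the dimensions are proportional and the spectra converge [AF14, DL19, LPJ+22]. Epperly and Webber [EW26] obtain sharp non-asymptotic results for Gaussian and random orthonormal sketches, and support universality empirically. Yang [Y26] approaches the Gaussian accuracy of the randomized SVD through the overlap of independent sketch spaces. Local laws for sample covariance matrices [KY17, FMPW26, MM26] reach a resolution comparable to Theorem 2, for independent samples with concentrated quadratic forms.

Several ideas in the proof have precedents. Moving the spectral parameter to cancel a drift is the method of characteristics [HL19, SW19]. It was applied one sample at a time in [CM24, C26]. Tracking the entrywise square of a resolvent is familiar from band matrices [EKYY13, YY25]. The entrywise part of our flatness condition resembles the semirandom condition of [DLS23]. The determinantal coupling in Section 2.2 follows [DLNR24].

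The new ingredient is a closed system of estimates showing that random deletion of rows and columns preserves flatness. It takes the place of the Hanson–Wright assumption.

## 2 Precise analysis of random principal submatrices

The matrix $SMS^\top$ is a random principal submatrix of $OMO^\top$. We first isolate what the rotation provides. Let $\circ$ denote the entrywise product, and let $\Pi=I-\frac1m\mathbf 1\mathbf 1^\top$.

**Definition 2.** Let $K=K^\top$ be a complex $m\times m$ matrix, and put $K_0=K-\frac{\operatorname{tr}K}mI$. We call $K$ *$\varphi$-flat* if
$$\max_{a,b}|(K_0)_{ab}|\le\frac\varphi m\|K_0\|_F,\qquad\|(K_0\circ K_0^\#)\Pi\|\le\frac\varphi m\|K_0\|\,\|K_0\|_F,$$
both when $\#$ does nothing and when it is entrywise conjugation.

Flatness is preserved by $K\mapsto aK+bI$. From now on, $\varphi\ge C_0\log(m/\delta)$ for a sufficiently large absolute constant $C_0$, and
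$$\Lambda=\varphi^8,\qquad L=\Lambda^{16}=\varphi^{128}.$$

**Lemma 1.** *For every fixed $K=K^\top$ and $O=HD_3HD_2HD_1$, the matrix $OKO^\top$ is $\varphi$-flat with probability at least $1-\delta$.*

**Theorem 3.** *Let $M$ be real symmetric of rank greater than $k$. Let $W=OMO^\top$, where $O$ is any orthogonal matrix, random or not, independent of $\mathcal I$. Suppose that for each non-real $\omega$, the matrix $(W-\omega)^{-1}$ is $\varphi$-flat with probability at least $1-\delta$. Then $|n_-(W_{\mathcal I\mathcal I})-\nu_k(M)|\le CL$ with probability at least $1-C\delta$.*

Theorem 2 follows from these two statements after rescaling $\delta$. Lemma 1 also holds for a Haar matrix, whose law is unchanged on multiplication by $O$. This covers the Gaussian sketch.

Theorems 1 and 3 both rest on the following process. Let $B$ be a real symmetric $m\times m$ matrix, and let $d\le m/2$. Delete $d$ indices uniformly at random, one at a time. Let $V_j$ be the set remaining after $j$ deletions, and let $N_j=m-j$. Given $\omega_0$, define
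$$s=\operatorname{tr}(B-\omega_0)^{-1},\qquad\omega_j=\omega_0+j/s,\qquad G_j=(B_{V_jV_j}-\omega_j)^{-1}.$$
Matrices indexed by $V_j$ are padded with zeros when needed. There are two cases.

- **Real case.** $B\succ0$ and $\omega_0,\dots,\omega_d<0$. Put $\eta_j=-\omega_j$ and $c=1$.
- **Complex case.** All $\operatorname{Im}\omega_j>0$. Put $\eta_j=\operatorname{Im}\omega_j$ and $c=\sin\arg s$. Let $F_j=\sum\arg(h-\omega_j)$, summed over the eigenvalues $h$ of $B_{V_jV_j}$.

In both cases $\ell_j=\eta_j|s|/c$ decreases by one at each step. We assume that
$$c^2\ell_d(1-\ell_d/N_d)\ge L,\tag{4}$$
and define $\alpha_j>0$ and a matrix $X_j$ on $V_j$ by
$$\alpha_j^2=\frac1{\ell_j}-\frac1{N_j},\qquad G_j=\frac s{N_j}(I+\alpha_jX_j).$$

**Proposition 1.** *Suppose that (4) holds and that $G_0$ is $\varphi$-flat. With probability at least $1-\delta$, for all $j\le d$,*
$$\max_{a,b}|(X_j)_{ab}|\le\Lambda,\qquad\eta_j|\operatorname{tr}G_j-s|\le\Lambda^8,$$
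*and, in the complex case, $|F_d-F_0-d\arg s|\le\Lambda^3$.*

Informally, deleting index $i$ subtracts $Ge_ie_i^\top G/G_{ii}$ from $G$. If $G_{ii}\approx s/N$, this has mean about $G^2/s$. Moving $\omega$ by $1/s$ adds about the same amount back, so $G_j$ is nearly a martingale. Requiring $\omega_k=0$ and writing $\omega_0=-\gamma$ gives $\gamma s=k$. For $B=W^{-1}$, this is the equation in (1) and (2).

### 2.1 Proof sketch of Proposition 1

The difficulty is to keep the entries of $X_j$ bounded. The noise in each entry depends on the other entries, so a direct bootstrap loses a factor at every scale. The full proof, in Appendix A, has three steps.

**Step 1.** A bound on the entries implies that $X\circ X^\#$ stays close to a constant matrix in operator norm. This estimate gains a factor of at most $L^{-1/2}$, which absorbs the powers of $\Lambda$ lost along the way.

**Step 2.** Consequently, the fourth moments of the rows of $X$ and the second moment of its diagonal obey bounds that do not involve $\Lambda$.

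**Step 3.** These two quantities control the noise and the drift of each entry, which recovers the assumed bound.

### 2.2 Proof of Theorem 1

**Reduction.** We may assume $AA^\top\succ0$. Otherwise, apply the result to $[A,\sigma I]$ and let $\sigma\to0$. The leading $n\times n$ blocks of the projection and of its surrogates converge to those of $A$. There are finitely many sign patterns, so the good event is constant along a subsequence.

Put $W=OAA^\top O^\top$ and $B=W^{-1}$, and delete the indices of $\mathcal I$ in random order. By the Schur complement formula, $R_j=(B_{V_jV_j})^{-1}$ satisfies
$$R_k=OAP_\perp A^\top O^\top,\qquad W-R_k=OAPA^\top O^\top .$$
Both $P$ and its surrogates vanish on $\ker A$, so it suffices to bound these two matrices.

Let $\ell=\Delta/(12\log(m/\delta))$ and $d\in\{k,k-\Delta\}$. If $k\le\Delta$, the bounds involving $\bar P_{k-\Delta}$ are trivial and we use only $d=k$. Run the real case with $\omega_0=-\gamma_{d+\ell}$ and $\varphi=C_0\log(m/\delta)$. Then
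$$\ell_j=d+\ell-j,\qquad G_0=OA(I-\bar P_{d+\ell})A^\top O^\top .$$
The left side of (4) is at least $\ell/2\ge L$. By Lemma 1, both choices of $G_0$ are flat with probability at least $1-2\delta$. Fix such signs.

**The resolvent is nearly a martingale.** Consider a step at which the entries of $X_j$ are at most $\Lambda$. Write $G=G_j$ and $\Gamma=Ge_ie_i^\top G/G_{ii}$, where $i$ is the next deleted index. With $\tilde G=G-\Gamma$,
$$G_{j+1}=\tilde G+\tilde G(s-\tilde G)^{-1}\tilde G,\qquad\|\tilde G\|\le\|G\|\le s/\ell_j .$$
Writing $\mathbb E_j$ for the expectation over $i$, we have $\mathbb E_j\Gamma=GJG/s$, where $J$ is diagonal with entries $1+O(\Lambda\ell_j^{-1/2})$. Since $\Gamma^2\preceq\|G\|\Gamma$, the matrix
$$\mathbb E_j\tilde G^2=G^2-G(GJ+JG)G/s+\mathbb E_j\Gamma^2$$
lies between $(1\pm C/\ell_j)G^2$. Therefore
$$\pm(\mathbb E_jG_{j+1}-G)\preceq C\Lambda\ell_j^{-3/2}\,\eta_jG^2 .$$
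Now $\eta_jG^2\preceq G$. Also $\eta_jG^2\preceq W-G$, because $W-G-\eta_jG^2=(W-G)B(W-G)$.

Let $Y_j$ denote either $G_j$ or $W-G_j$, so that $0\preceq Y_j\preceq W$. Stop the process when an entry of $X_j$ first exceeds $\Lambda$. By Proposition 1, this happens with probability at most $\delta$. Since $\sum_{j<d}\ell_j^{-3/2}\le2\ell^{-1/2}$, iterating the one-step bound gives
$$(1-\varepsilon)Y_0-\delta W\preceq\mathbb EY_d\preceq(1+\varepsilon)Y_0+\delta W.\tag{5}$$
For $d=k$ we have $R_k\succeq G_k$. This proves the two bounds involving $\bar P_{k+\Delta}$.

**The last $\Delta$ rows.** Let $d=k-\Delta$, and condition on a history that was not stopped. Draw $\mathcal J\subseteq V_d$ from the determinantal point process with marginal kernel $\mathcal K=\eta_dG_d=\eta_dR_d(I+\eta_dR_d)^{-1}$. The expected Schur complement of $R_d$ after eliminating $\mathcal J$ is exactly $R_d(I+\eta_dR_d)^{-1}=G_d$ [MDK20]. Moreover, $\mathcal K_{aa}\le2\ell/N_d$.

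We couple $\mathcal J$ with the remaining sample. Write $\mathcal K_{ab}=\langle v_a,v_b\rangle$ with $v_a\in\mathbb R^{N_d}$, and add auxiliary vectors so that $\sum v_av_a^\top=I$. Give each vector a Poisson clock of rate $\|v_a\|^2$. When its clock rings, accept it with probability equal to the fraction of its squared norm that is orthogonal to the vectors already accepted. This is the sampler of [HKPV06], so the accepted indices in $V_d$ have the law of $\mathcal J$.

The total acceptance rate equals the number of dimensions not yet spanned. The finishing time is therefore distributed as the maximum of $N_d$ standard exponentials, and it exceeds $\log(m/\delta)$ with probability at most $\delta$. Up to time $\log(m/\delta)$, the indices of $V_d$ ring independently, each with probability at most $\Delta/(6N_d)$. Enlarge the set that rings to an i.i.d. sample with exactly this probability. Its size exceeds $\Delta$ with probability at most $2^{-\Delta}\le\delta$.

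Thus $\mathcal J$ is contained in a uniform $\Delta$-subset of $V_d$, except with probability $2\delta$. Eliminating more indices decreases a Schur complement, so $\mathbb ER_k\preceq\mathbb EG_d+3\delta W$. Combining this with (5) and rescaling $\delta$ proves the other two bounds. ∎

## 3 Explicit formulas for eigenvalue counts

For $0<k<m$, let $\mu_{M,k}$ be the *free compression* of the spectrum of $M$. This is the spectral measure of $pMp$ on the range of a projection $p$ free from $M$, with the trace normalized so that $I$ has trace $m$ and $p$ has trace $k$. We use three standard facts [NS96, BB04].

- There is an analytic self-map $\omega(w)$ of the upper half-plane such that
$$s(w):=\int\frac{d\mu_{M,k}(h)}{h-w}=\operatorname{tr}(M-\omega)^{-1},\qquad w=\omega+\frac{m-k}{s(w)}.\tag{6}$$
- The atom at $t$ has mass $(k-\operatorname{rank}(M-t))_+$.
- The mass on either side of $t$ is at most the number of eigenvalues of $M$ on that side. If $t$ is an atom, both bounds are equalities, by the previous fact.

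From (6) we obtain
$$\int\arg(h-w)\,d\mu_{M,k}(h)=\sum_i\arg(\lambda_i-\omega)+(m-k)\arg s(w).\tag{7}$$
Indeed, the two sides are imaginary parts of analytic functions with derivative $-s(w)$, and both tend to $-k\pi/2$ as $w\to i\infty$.

**Lemma 2.** *If $\operatorname{rank}M>k$, then (2) has exactly one solution with $\operatorname{Im}\gamma\ge0$, and $\nu_k(M)=\mu_{M,k}(-\infty,0)$. If $M$ is invertible, then $\nu_k(M)+\nu_{m-k}(M^{-1})=n_-(M)$.*

*Proof.* In (6), put $\gamma=-1/\omega$ and $p_i=\gamma\lambda_i/(1+\gamma\lambda_i)$. Then $\sum p_i=k+ws(w)$, and the inequality $\operatorname{Im}w>0$ reads
$$(m-k)\sum|1-p_i|^2<\Big|\sum(1-p_i)\Big|^2.$$
Let $w\to0$ along the imaginary axis. There is no atom at zero, so $ws(w)\to0$. A limit point of $\gamma$ cannot be $0$ or $\infty$, because $0<k<\operatorname{rank}M$. It therefore satisfies (2). Along the corresponding subsequence $s(w)\to(m-k)\gamma$. Since $\arg(\lambda_i-\omega)=\arg(1+\gamma\lambda_i)-\arg\gamma$, the limit of (7) is (3).

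If $\gamma'\ne\gamma$ also satisfies (2), summing the identity $\gamma p_i'(1-p_i)=\gamma'p_i(1-p_i')$ gives $\sum p_ip_i'=k$. Equality in Cauchy–Schwarz forces $\gamma'=\bar\gamma$, which proves uniqueness.

The solution for $(M^{-1},m-k)$ is $1/\bar\gamma$, with terms $1-\bar p_i$. The last claim follows from
$$\arg\big(1+1/(\bar\gamma\lambda_i)\big)=\arg\gamma-\arg(1+\gamma\lambda_i)-\pi\mathbf 1_{\lambda_i<0}.\qquad∎$$

The last claim has a matrix counterpart. For an invertible symmetric $Q$ and a subspace $\mathcal V$, the restricted quadratic forms satisfy
$$n_-(Q|_{\mathcal V})+n_{\le0}(Q^{-1}|_{\mathcal V^\perp})=n_-(Q).\tag{8}$$
When $Q|_{\mathcal V}$ is invertible, this is the inertia formula for Schur complements. The general case follows by applying it to $Q+tI$ and letting $t\downarrow0$.

### 3.1 Proof of Theorem 3

**Reduction.** Since $\mu_{M,k}$ has no atom at zero, we may sandwich $M$ between $M\pm tI$ for small $t$ and assume that $M$ is invertible. If $k\ge m/2$, take $B=W$, $d=m-k$ and $V=\mathcal I$. Otherwise take $B=W^{-1}$, $d=k$ and $V=\mathcal I^c$. The flatness hypothesis passes to $B$, because
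$$(W^{-1}-\omega)^{-1}=-\omega^{-1}I-\omega^{-2}(W-\omega^{-1})^{-1}.$$
It also passes to shifts of $\pm B$.

Let $N=m-d$ and $\mu=\mu_{B,N}$, which is deterministic and has no atom at zero. By (8) and Lemma 2, it suffices to prove
$$n_{\le0}(B_{VV})\le\mu(-\infty,0)+CL\tag{9}$$
and the same bound for $-B$.

If $\mu(0,\infty)\le8L$, then (9) is trivial. Otherwise let $t=\inf\{y\ge0:\mu(-\infty,y]\ge4L\}$, so that $\mu(-\infty,t)\le\mu(-\infty,0)+4L$. If $t$ is an atom, then $t>0$, and interlacing gives
$$n_{\le0}(B_{VV})\le n_-(B-t)=\mu(-\infty,t).$$
If $t$ is not an atom, replace $B$ by $B-t$. We may thus assume that $\mu$ has no atom at zero and has mass at least $4L$ on each side of it.

**Choice of scale.** For $\eta>0$, put
$$\zeta(h)=\frac{h+i\eta}{h-i\eta},\qquad u=\frac1N\int\zeta\,d\mu=1+\frac{2i\eta\,s(i\eta)}N .$$
As $\eta$ increases from $0$ to $\infty$, the point $u$ moves from $1$ to $-1$ with decreasing real part. The map $\zeta$ sends the two half-lines to the upper and lower unit semicircles. When $\operatorname{Re}u=0$, one of these is at distance at least one from $u$, so
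$$N(1-|u|^2)=\int|\zeta-u|^2d\mu\ge4L .$$
We can therefore choose $\eta$ with $\operatorname{Re}u\ge0$ and $N(1-|u|^2)=4L$. Since $N\ge8L$, we have $|u|^2\ge\frac12$.

Run the complex case from the deterministic point $\omega_0=\omega(i\eta)$ given by (6) for $\mu$. Then $s=s(i\eta)$ and $\omega_d=i\eta$. Condition (4) holds, because
$$c^2\ell_d(1-\ell_d/N)=\eta\operatorname{Im}s-\eta^2|s|^2/N=\tfrac N4(1-|u|^2)=L .$$
So the conclusions of Proposition 1 hold with probability at least $1-2\delta$.

**Recovering the count.** Taking $\operatorname{Arg}\zeta\in[-\pi,\pi)$, we have
$$2\pi\mathbf 1_{h\le0}=-2\arg(h-i\eta)-\operatorname{Arg}\zeta(h).$$
The point $u$ is at distance at least $2^{-1/2}$ from the branch cut. Hence, on the whole unit circle,
$$\operatorname{Arg}\zeta=\operatorname{Arg}u+\operatorname{Im}\frac{\zeta-u}u+O(|\zeta-u|^2),\qquad|\zeta-u|^2=1-|u|^2-2\operatorname{Re}\big(\bar u(\zeta-u)\big).$$
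It follows that every measure $\mu'$ of mass $N$ satisfies
$$2\pi\mu'(-\infty,0]=-2\int\arg(h-i\eta)\,d\mu'-N\operatorname{Arg}u+O\Big(L+\Big|\int(\zeta-u)\,d\mu'\Big|\Big).$$
For $\mu'=\mu$, the first integral is $F_0+d\arg s$ by (7), and the second is zero. For the eigenvalue counting measure of $B_{VV}$, the integrals are $F_d$ and $2i\eta(\operatorname{tr}G_d-s)$. Proposition 1 now gives (9). ∎

### 3.2 Proofs of Corollaries 2 and 4

For Corollary 2, let $\mathcal V$ be the range of $P$ and put
$$M_\pm=A(A^\top A)^q(t-A^\top A)^{\pm1}(A^\top A)^qA^\top.$$
Then $n_-(SM_\pm S^\top)=n_-((t-A^\top A)^{\pm1}|_{\mathcal V})$. With the plus sign, this is the first count in the corollary. With the minus sign, it determines the second count through (8). Apply Theorem 2 to both matrices.

For Corollary 4, the Gram matrix $W$ has two eigenvalues. Each of its resolvents therefore has the form $aE+bI$, where $E$ has zero diagonal and $\pm1$ entries elsewhere. Since $E\circ E=\mathbf 1\mathbf 1^\top-I$, all resolvents are $2$-flat. The measure $\mu_{W,k}/k$ is the free compression of a scaled projection, which is the MANOVA law. Apply Theorem 3 to $W-t$ and take a union bound over $O(k)$ thresholds: the quantiles of the continuous part, and points immediately on either side of each atom. ∎

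## 4 Conclusions

The expressions of [DLLM20] remain valid, up to an additive polylogarithmic shift, for a fast sketch with dependent rows and for arbitrary data. Their complex continuation describes the whole spectrum of the sketched problem. We do not know whether two Hadamard rounds suffice, or what the correct power of the logarithm is. Counting estimates also give no upper bound on the very largest residual singular values, so a precise expression for the spectral norm error of this sketch needs a further argument.

## A Proof of Proposition 1

Implicit constants are absolute, and $C_0$ is chosen so that $\varphi$ exceeds them. Put
$$\rho_j=\frac1{\alpha_j\eta_j|s|},\qquad\theta_j=\frac{\rho_j}{\rho_{j+1}}.$$
Then $\rho_j^{-2}=c^2\ell_j(1-\ell_j/N_j)$. Since $N_j-\ell_j$ is constant, (4) gives
$$\theta_j=\frac{N_j\alpha_j}{N_{j+1}\alpha_{j+1}},\quad\theta_j^2\le1-\alpha_j^2,\quad\alpha_j\le\rho_j\le\Lambda^{-8},\quad\frac1{N_j}\le\alpha_j\rho_j,\quad\sum_{j<d}\alpha_j^2\le\log m.\tag{10}$$
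We drop the index $j$ and mark time $j+1$ by a prime. Note that $m/2\le N\le m$.

We have $\|G\|\le1/\eta$. Also, $GG^*=\operatorname{Im}G/\eta$ in the complex case, and $G^2\preceq G/\eta$ in the real case. In both cases,
$$\sum_b|G_{ab}|^2\le\frac{|s|}{N\eta}(c+\alpha|X_{aa}|).$$
Substituting the definition of $X$ and using (10) gives
$$\|X\|\le2\rho N,\qquad\frac1N\sum_b|X_{ab}|^2\le1+3\rho|X_{aa}|.\tag{11}$$
At time zero, $\operatorname{tr}G_0=s$ and $\|G_0\|_F^2\le|s|^2/\ell_0$. Hence $\operatorname{tr}X_0=0$ and $\|X_0\|_F\le m$.

Let $i\in V$ be the next deleted index, and let $\mathbb E$ denote the average over $i$. Put
$$x=Xe_i,\qquad y=X_{ii},\qquad h=Xx/N.$$
When the entries of $X$ are at most $\Lambda$, the row averages in (11) are at most $3/2$. In that case $|h_a|\le3/2$ and $|(X^3)_{ab}|\le3\rho N^2$.

**Lemma 3.** *Suppose that $\max|X_{ab}|\le\Lambda$. Then $X'$ is the restriction to $V'$ of $\theta Z$, where*
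$$Z=X+\alpha Y_1+\alpha^2Y_2+Y_3,\qquad Y_1=X^2/N-xx^\top,\qquad Y_2=y\,xx^\top-xh^\top-hx^\top,$$
*and the entries of $Y_3$ are $O(\Lambda^4\rho\alpha^2)$. Moreover, $\mathbb EY_1=0$.*

*Proof.* By the Schur complement formula, deleting $i$ at fixed $\omega$ produces the resolvent
$$\tilde G=\frac sN(I+\alpha\tilde X),\qquad\tilde X=\Big(X-\frac{\alpha xx^\top}{1+\alpha y}\Big)_{V'V'}.$$
Next, $G'=\tilde G(I-\tilde G/s)^{-1}$, and
$$I-\tilde G/s=\tfrac{N'}N(I-\alpha\tilde X/N').\tag{12}$$
Therefore $X'=\theta\tilde X(I-\alpha\tilde X/N')^{-1}$. We expand this as a geometric series.

The rows of $\tilde X$ have norm $O(\sqrt N)$, and $\|\tilde X\|=O(\rho N)$. So the terms of degree at least three in $\tilde X$ contribute $O(\rho\alpha^2)$ to each entry. For the other two terms, entrywise,
$$\tilde X=X-\alpha xx^\top+\alpha^2y\,xx^\top+O(\Lambda^4\alpha^3),$$
$$\tilde X^2/N'=X^2/N-\alpha(xh^\top+hx^\top)+O(\Lambda^2\alpha^2+\Lambda^2/N).$$
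The last error accounts for replacing an average over $V'$ by one over $V$. Now use (10), and set $Y_3=0$ in row and column $i$. Finally, $\mathbb E\,xx^\top=X^2/N$. ∎

Call a random matrix $Q$ at step $j$ *$b$-small* if, conditionally on the past,
$$\|Q\|\le b,\qquad\|\mathbb EQ\|\le b\alpha_j^2,\qquad\mathbb E\|Q\|^2\le b^2\alpha_j^2.$$
A centered term of norm at most $b\alpha_j$ is $b$-small, and so is any term of norm at most $b\alpha_j^2$. The parameters $b$ add under sums.

The next lemma is a form of the matrix Freedman inequality. It applies to vectors and scalars after padding with zeros.

**Lemma 4.** *Let $U_j$ be adapted $m\times m$ matrices with $U_0$ fixed, and let $\tau\le d$ be a stopping time. Suppose that for $j<\tau$,*
$$U_{j+1}=\Gamma_j(\Phi_jU_j+Q_j)\tilde\Gamma_j,$$
*where $Q_j$ is $b$-small, the matrices $\Gamma_j,\tilde\Gamma_j,\Phi_j$ are contractions, and $\Phi_j$ is determined at time $j$. Then $\max_{j\le\tau}\|U_j\|\le\|U_0\|+b\varphi$ with probability at least $1-2m^3e^{-\varphi}$.*

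*Proof.* Let $\mathcal H$ denote Hermitian dilation, and let
$$\Psi(U)=\operatorname{tr}e^{\mathcal H(U)/b}=2\sum_l\cosh(\sigma_l(U)/b).$$
Multiplication by a contraction does not increase $\Psi$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{\mathcal H(Q_j)/b}\preceq(1+2\alpha_j^2)I$. By the Golden–Thompson inequality, $\Psi(U_j)/\prod_{l<j}(1+2\alpha_l^2)$, stopped at $\tau$, is a supermartingale. The product is at most $m^2$, and $e^{\|U\|/b}\le\Psi(U)\le2me^{\|U\|/b}$. The maximal inequality completes the proof. ∎

### A.1 Complete proof of Proposition 1

Let $\Pi_V$ project onto the vectors that are supported on $V$ and sum to zero. Put $\chi=\operatorname{tr}X/N=\mathbb Ey$. Consider the following five bounds:
$$\begin{aligned}
&\text{(a)}\ \ \|(X\circ X^\#)\Pi_V\|\le\Lambda^6\rho m\ \text{ for both choices of }\#,&&\text{(b)}\ \ |\chi|\le\Lambda^8\rho,\\
&\text{(c)}\ \ \max_a\tfrac1m\textstyle\sum_b|X_{ab}|^4\le\varphi^4,&&\text{(d)}\ \ \tfrac1m\textstyle\sum_a|X_{aa}|^2\le\varphi^8,\\
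&\text{(e)}\ \ \max_{a,b}|X_{ab}|\le\Lambda .
\end{aligned}$$
At time zero, flatness gives $|X_{ab}|\le\varphi$ and $\|(X\circ X^\#)\Pi\|\le2\varphi\rho m$, so all five hold. Let $\tau$ be the first time at which one fails, or $d$ if none does. Using the bounds only for $j<\tau$, we show through Lemma 4 that they hold for all $j\le\tau$.

**(a) Entrywise squares.** Let $T=X\circ X^\#$ and $t=Te_i=x\circ x^\#$. For any matrix $E$ and vectors $v,w$, we have $\|E\circ vw^\top\|\le\|v\|_\infty\|w\|_\infty\|E\|$. Since $X^2/N=\mathbb E\,xx^\top$, this implies
$$\|E\circ Y_1\|\le2\Lambda^2\|E\|,\qquad\|E\circ Y_2\|\le C\Lambda^3\|E\|.$$
As $\|X^2/N\|\le4\rho^2N$, it also implies $\|Y_1\circ Y_1^\#-tt^\top\|\le C\Lambda^2\rho^2N$. Consequently, in operator norm,
$$Z\circ Z^\#=T+\alpha(Y_1\circ X^\#+X\circ Y_1^\#)+\alpha^2tt^\top+O(\Lambda^5\rho\alpha^2N).$$
The term linear in $\alpha$ is centered and has norm $O(\Lambda^2\alpha\rho N)$. The next term has mean $\alpha^2T^2/N$ and norm at most $\Lambda^4\alpha\rho N$.

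Put $U=T\Pi_V/(\rho m)$, and let $I_{V'}$ be the coordinate projection onto $V'$. Using $\Pi_V\Pi_{V'}=\Pi_{V'}$, we get
$$U'=I_{V'}\big[\theta^3(I+\alpha^2T/N)U+Q\big]\Pi_{V'},$$
where $Q$ is $O(\Lambda^5)$-small. By (11) and the Schur test, $\|T\|\le3N/2$. Thus $\theta^3(I+\alpha^2T/N)$ is a contraction, by (10). Lemma 4 gives $\|U\|\le2\varphi+C\Lambda^5\varphi\le\Lambda^6$.

**(b) The trace.** Take $T=X\circ X$, $p=T\mathbf 1/N$ and $\beta=\mathbb Ep_i$. By (11) and (a),
$$|p_i|\le1+3\rho\Lambda,\qquad\mathbb E|p_i-\beta|^2=\|\Pi_VT\mathbf 1\|^2/N^3\le4\Lambda^{12}\rho^2.$$
Averaging the diagonal of $Z$ over $V'$ gives
$$\chi'/\theta=\chi+\frac{\chi-y}{N'}+\alpha(\beta-p_i)+\alpha^2yp_i+O(\Lambda^4\rho\alpha^2).$$
Divide by $\rho$. The second term on the right is then centered and $O(\Lambda\alpha)$. The third is centered and $O(1)$, with second moment $O(\Lambda^{12}\alpha^2)$. The fourth is $O(\Lambda\alpha)$, with mean $\alpha^2\beta\chi/\rho+O(\Lambda^7\alpha^2)$. Hence
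$$\chi'/\rho'=\theta^2(1+\alpha^2\beta)\,\chi/\rho+Q,$$
where $Q$ is $O(\Lambda^7)$-small.

Replacing $\beta$ by $\beta/\max(1,|\beta|)$ changes $Q$ by at most $3\Lambda^2\alpha^2$. After this replacement the multiplier has modulus at most one. Lemma 4 gives $|\chi|/\rho\le C\Lambda^7\varphi\le\Lambda^8$.

**(c) Fourth moments.** Fix $a\in V$. Put $r=\frac1m\sum_b|X_{ab}|^4$ and $f_b=|X_{ab}|^2\overline{X_{ab}}$. Expanding $|Z_{ab}|^4$ gives $0\le r'\le r+Q$, with
$$Q=\frac4m\operatorname{Re}\sum_bf_b(\alpha Y_1+\alpha^2Y_2)_{ab}+\frac{C\alpha^2}m\sum_b|X_{ab}|^2|(Y_1)_{ab}|^2+C\Lambda^7\rho\alpha^2.$$
We claim that $Q$ is $O(1)$-small.

The vector $g=Xf/N$ satisfies $|g_i|\le2\Lambda^3$ and $\mathbb E|g_i|^2\le4\Lambda^6\rho^2$. Moreover,
$$\frac1N\sum_bf_b(Y_1)_{ab}=\mathbb E[x_ag_i]-x_ag_i,\qquad\frac1N\sum_bf_b(Y_2)_{ab}=(yx_a-h_a)g_i+O(\Lambda^4\rho).$$
Both expressions are $O(\Lambda^5)$ and have second moment $O(\Lambda^{10}\rho^2)=O(1)$. The first is centered. So the first sum in $Q$ is $O(1)$-small.

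The second term of $Q$ is $O(\Lambda^4\alpha^2)=O(\alpha)$. With $T=X\circ\overline X$ and $t=Te_a$, its mean is at most $C\alpha^2t^\top Tt/N^2$. Split the right-hand $t$ into its mean and $\Pi_Vt$. By (11) and (a),
$$t^\top Tt\le CN^2+\|t\|^2\|T\Pi_V\|\le CN^2(1+\Lambda^8\rho)\le CN^2.$$
This proves the claim.

The inequality $0\le r'\le r+Q$ has the form required in Lemma 4, with a scalar contraction. Therefore $r\le2\varphi^2+C\varphi\le\varphi^4$.

**(d) The diagonal.** Let $v=\operatorname{diag}(X)/\sqrt m$. By (c), the centered vector $\alpha\operatorname{diag}(Y_1)/\sqrt m$ has norm at most $2\varphi^2\alpha$. The entries of $\alpha^2Y_2$ are $O(\alpha)$. With $T=X\circ X$,
$$\mathbb E\operatorname{diag}(Y_2)/\sqrt m=Tv/N-2\operatorname{diag}(X^3)/(N^2\sqrt m).$$
Split $v$ into its mean and $\Pi_Vv$. By (a) and (b), the right side has norm at most $C(|\chi|+\Lambda^7\rho+\rho)=O(1)$.

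Before restriction to $V'$ and multiplication by $\theta$, the increment of $v$ is therefore $O(\varphi^2)$-small. Lemma 4 gives $\|v\|\le\varphi+C\varphi^3\le\varphi^4$.

**(e) Individual entries.** Fix $a,b\in V$. The increment $Z_{ab}-X_{ab}$ is $O(\Lambda^2\alpha)=O(1)$. By (c), $\mathbb E|x_ax_b|^2\le2\varphi^4$, so its second moment is $O(\varphi^4\alpha^2)$. By (c) and (d),
$$|\mathbb E(Y_2)_{ab}|\le(\mathbb E|y|^2)^{1/2}(\mathbb E|x_ax_b|^2)^{1/2}+6\rho\le C\varphi^6.$$
The increment is thus $O(\varphi^6)$-small. Lemma 4 gives $|X_{ab}|\le\varphi+C\varphi^7\le\Lambda$.

**The phase.** In the complex case, deleting $i$ multiplies $\det(B_{VV}-\omega)$ by $G_{ii}$. By interlacing, the resulting change in $F$ lies in $(0,\pi)$. It therefore equals
$$\arg G_{ii}=\arg s+\arg(1+\alpha y).$$
By (12), moving $\omega$ to $\omega'$ then adds
$$\operatorname{Im}\operatorname{tr}\log(I-\alpha\tilde X/N')=-\alpha\operatorname{Im}\chi+O(\Lambda\alpha^2).$$
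So $F'-F-\arg s=\alpha\operatorname{Im}(y-\chi)+O(\Lambda^2\alpha^2)$, which is $O(\Lambda^2)$-small. Lemma 4 gives $|F_j-F_0-j\arg s|\le\Lambda^3$ for $j\le\tau$.

**Conclusion.** We have applied Lemma 4 to $O(m^2)$ processes, so the total failure probability is at most $Cm^5e^{-\varphi}\le\delta$. Outside this event, (a)–(e) hold at time $\tau$, and hence never fail. Since $\eta|\operatorname{tr}G-s|=|\chi|/\rho$, the proposition follows. ∎

## B Proof of Lemma 1

We may assume $\operatorname{tr}K=0$ and $\|K\|_F=1$. Let $K_1,K_2,K_3$ be the matrices after one, two and three rounds, and let $p=C\log(m/\delta)$. By the Hanson–Wright inequality [RV13], a sum $\sum_{u\ne v}c_{uv}\xi_u\xi_v$ in independent signs has modulus at most $Cp\|c\|_F$ with probability at least $1-4e^{-p}$.

**Entries.** Let $\xi$ be the signs of $D_2$. Then
$$(K_2)_{ab}=\sum_{u\ne v}H_{au}H_{bv}(K_1)_{uv}\xi_u\xi_v+\operatorname{tr}(ED_1KD_1),\qquad E=H^\top\operatorname{diag}\big((H_{au}H_{bu})_u\big)H.$$
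The coefficients of the first sum have Frobenius norm at most $1/m$. The matrix $E$ has entries at most $1/m$ in modulus, and its diagonal is constant. Since $\operatorname{tr}K=0$, the trace term is a sum of the same kind in the signs of $D_1$, again with coefficient norm at most $1/m$.

A union bound gives $\max|(K_2)_{ab}|\le Cp/m$ with probability at least $1-\delta/3$. Starting the same argument from $K_1$ gives this bound for $K_3$.

**Mean of the entrywise square.** Condition on $B=K_2$, with $\beta:=\max|B_{uv}|\le Cp/m$. Let $Q=K_3\circ K_3^\#$, let $w_{uv}=He_u\circ He_v$, and let $W_0=H\operatorname{diag}(B_{11},\dots,B_{mm})H^\top$. Averaging over $D_3$,
$$\mathbb EQ=\sum_{u\ne v}B_{uv}B_{uv}^\#\big(m^{-2}\mathbf 1\mathbf 1^\top+w_{uv}w_{uv}^\top\big)+W_0\circ W_0^\#.$$
We have $\sum_{u,v}w_{uv}w_{uv}^\top=I$ and $\|W_0\circ W_0^\#\|\le\|W_0\|^2\le\beta^2$. Since also $\beta\le\|K\|$,
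$$\|(\mathbb EQ)\Pi\|\le2\beta^2\le Cp\|K\|/m.$$

**Fluctuations.** Flipping the $u$-th sign of $D_3$ changes $K_3$ by $\pm2(fg^\top+gf^\top)$, where
$$f=He_u,\qquad g=HD_3(Be_u-B_{uu}e_u).$$
The norm of $K_3$ equals $\|K\|$ before and after the flip. So $Q$ changes by at most $8m^{-1/2}\|g\|_\infty\|K\|$ in operator norm. By Khintchine's inequality, the $L^p$ norm of $\|g\|_\infty$ is at most $C\sqrt{p/m}\,\|Be_u\|$.

Write $|||Y|||=(\mathbb E\operatorname{tr}|Y|^p)^{1/p}$. Since $p\ge\log m$, the Doob martingale differences $Q_u$ of $Q$ satisfy
$$|||Q_u|||\le C\sqrt p\,\|Be_u\|\,\|K\|/m.$$
For $p\ge2$, matrix martingale differences obey $|||\sum_uQ_u|||^2\le(p-1)\sum_u|||Q_u|||^2$ [RX16]. Hence $|||Q-\mathbb EQ|||\le Cp\|K\|/m$. By Markov's inequality, $\|Q-\mathbb EQ\|\le Cp\|K\|/m$ with probability at least $1-e^{-p}$.

Combining these estimates for both choices of $\#$ shows that $K_3$ is $Cp$-flat with probability at least $1-\delta$. ∎
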